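# The active set of Blended Conditional Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Blended Conditional Gradient (BCG) method stores its iterate as a convex combination of vertices of a polytope in $\mathbb R^n$. Its analysis assumes that this combination is kept at $n+1$ vertices by a Carathéodory reduction. Implementations skip the reduction, because the combination is observed to stay small. We determine what this can cost. When projecting a point onto the cube, BCG can accumulate $2^{\Omega(n)}$ vertices and then converge at rate $1-2^{-\Omega(n)}$. In dimension $O(\log\frac1\varepsilon)$ it can accumulate $\Omega(1/\varepsilon)$ vertices and need $\Omega(1/(\varepsilon^2\log\frac1\varepsilon))$ steps, against $O(1/\varepsilon)$ for plain Frank-Wolfe. We also show that the number of vertices is governed by one threshold $\lambda$ in the algorithm. On 0/1 polytopes, $\lambda=\Theta(\sqrt n)$ guarantees $O(n\log n)$ vertices without any reduction, while no $\lambda=o(\sqrt{n/\log n})$ guarantees a polynomial number.

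## 1 Introduction

We study the problem $\min_{x\in P}f(x)$, where $f$ is smooth and convex and the polytope $P\subset\mathbb R^n$ is accessed through a linear minimization oracle (min-oracle). Many linearly convergent Frank-Wolfe (FW) methods represent the iterate as a convex combination of vertices, or *atoms* [14]. The atoms with positive weight form the *active set*. Its size determines the memory of the method and the cost of each step.

The BCG method of Braun, Pokutta, Tu and Wright [6] is designed to keep this set small. It admits a new atom only when the current ones offer too little progress, and otherwise takes a gradient step in the space of weights. The guarantee for such a step deteriorates with the number of atoms, so the analysis includes a Carathéodory reduction. Kolmogorov [13, Remark 2] points out that this reduction is very expensive and that, following [6], it is omitted on empirical grounds.

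We ask how large the active set can become without the reduction, and whether the convergence guarantees survive. Our results are as follows.

- **Exponential growth on the cube** (Section 3). For $f(x)=\frac12\|x-b\|^2$ on $[-1,1]^n$, the active set can reach size $2^{\Omega(n)}$. Over an exponentially wide range of $\log\frac1\varepsilon$, the worst-case number of steps is then $\log^2\frac1\varepsilon$ rather than $\log\frac1\varepsilon$, up to factors polynomial in $n$.
- **Growth at ordinary accuracy** (Section 4). In dimension $O(\log\frac1\varepsilon)$, BCG can be as dense as plain FW and nearly quadratically slower. The bound on the number of steps is tight up to one logarithmic factor.
- **A nearly tight trade-off** (Section 5). Suppose that an atom is admitted only if the FW gap exceeds $\lambda$ times the gap within the active set. For $2\le\lambda\le c\sqrt{n/\log n}$, the worst-case size on 0/1 polytopes lies between $\exp(\Omega(n/\lambda^2))$ and $\exp(O(n\log\lambda/\lambda^2))$.

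The active set can be kept at $n+1$ atoms by maintaining a matrix basis, as done by Beck and Shtern [4] and by Besançon, Pokutta and Wirth [5]. Decomposition-invariant methods avoid it by using a stronger oracle [9, 8]. Tsuji, Tanaka and Pokutta [15] replace the gradient step of BCG by a pairwise step, and use a threshold like $\lambda$ to obtain sparser iterates in experiments. Wolfe's method can take exponentially many iterations [7], but its active set is always affinely independent. For BCG without reduction we know of no earlier lower bound superlinear in $n$, and of no upper bound other than the number of FW steps or of vertices.

Section 2 describes the algorithm, Sections 3–5 state the results, and Section 6 discusses their limits. Proofs are in the appendices.

## 2 Background and preliminaries

We follow the notation of [13]. The state is a probability vector $\alpha$ over the atoms, with active set $S=\mathrm{supp}(\alpha)$, iterate $x=\sum_a\alpha_aa$ and gradient $g=\nabla f(x)$. Define

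$$w^+=\max_{s\in P}\langle g,x-s\rangle,\qquad w^-=\max_{a,a'\in S}\langle g,a-a'\rangle,\qquad w=\max_{a\in S,\,s\in P}\langle g,a-s\rangle ,$$

and let $h=f(x)-\min_Pf$. Then $h\le w^+\le w\le w^++w^-$. The function $f$ is $L$-smooth, and $D$ is the diameter of $P$. We write $\mu\ge0$ for a geometric strong convexity constant, meaning that $2\mu h\le w^2$ in every state.

### 2.1 BCG with a threshold

The method starts at a single atom with $\Phi=w$ and repeats the step below. The simplex descent oracle SiDO changes the weights within $S$ and does not increase $f$.

> **Algorithm 1:** $\mathrm{BCGstep}_\lambda(\alpha,\Phi)$, with parameter $\lambda\ge1$
>
> 1. If $w^-\ge\Phi/(2\lambda)$, return $(\mathrm{SiDO}(\alpha),\Phi)$. *(simplex step)*
> 2. Compute $s\in\arg\min_{s\in P}\langle g,s\rangle$.
> 3. If $w^+<\Phi/2$, return $(\alpha,\min\{w,\Phi/2\})$. *(halve step)*
> 4. Compute $\eta\in\arg\min_{\eta\in[0,1]}f((1-\eta)x+\eta s)$ and return $((1-\eta)\alpha+\eta\mathbf e_s,\Phi)$. *(FW step)*

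We call this method $\mathrm{BCG}_\lambda$. For $\lambda=1$ it is Algorithm 3 of [13], without the optional lazy oracle and without reduction. Note that

$$\text{a FW step is taken only if } w^+>\lambda w^-. \tag{1}$$

An active atom $s$ has $\langle g,x-s\rangle\le w^-$, so every FW step uses an inactive atom.

### 2.2 The gradient oracle

Let $\bar a$ be the unweighted mean of $S$, and define the *scatter matrix*

$$C=\sum_{a\in S}(a-\bar a)(a-\bar a)^\top .$$

The implementation of SiDO in [6], which we call the *gradient oracle*, subtracts $\vartheta\langle g,a-\bar a\rangle$ from each weight $\alpha_a$. This moves $x$ to $x-\vartheta Cg$. The step $\vartheta\ge0$ is found by exact line search, subject to the weights staying non-negative. In [6] the largest feasible step is taken instead whenever it does not increase $f$. Our results hold with either rule.

The next proposition is the analysis of [6, 13], with the dependence on $|S|$ and $\lambda$ made explicit. For $\varepsilon\le LD^2/3$ put

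$$F=\min\left\{\frac{LD^2}{\varepsilon},\ \Big(1+\frac{LD^2}{\mu}\Big)\ln\frac{LD^2}{\varepsilon}\right\}.$$

**Proposition 1.** *With the gradient oracle, $\mathrm{BCG}_\lambda$ reaches $h\le\varepsilon$ after $O(F)$ FW steps. If $|S|\le k$ until then, the total number of steps is $O(\lambda^2kF)$.*

For $\lambda=1$ this gives $O(nF)$ steps with the reduction. Without it we only have $k=O(F)$, and hence $O(F^2)$ steps. We will show that this squaring does occur, for each of the two terms in $F$.

## 3 Projecting onto a cube

Let $P=[-1,1]^n$ and $f(x)=\frac12\|x-b\|^2$ with $\|b\|_\infty\le\frac12$. Here $L=1$ and $D^2=4n$. Since $w^+\ge\frac12\|g\|_1$, we can take $\mu=\frac14$. Thus BCG with reduction needs $O(n^2\log\frac n\varepsilon)$ steps. Up to similarity, $P$ is the path polytope of a chain of doubled arcs, and also the perfect matching polytope of disjoint 4-cycles.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $n$ be a sufficiently large multiple of 4, let $\lambda\ge1$, and let $N$ be an integer with $n^5\le N\le\exp(cn/\lambda^2)$. Then $b$ and the starting vertex can be chosen so that:*

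*(a) For every SiDO, within $2N+2$ steps $\mathrm{BCG}_\lambda$ reaches a state with $|S|=N+2$ and $h\ge n^{-7N}$.*

*(b) With the gradient oracle, $S$ never changes afterwards, and every later step satisfies $h_{\rm new}\ge(1-40n^2/N)\,h$.*

The construction has two phases. In the first, the residual $b-x$ points almost exactly at one new vertex after another. These vertices are nearly orthogonal, so the old ones never look useful and SiDO is never called. We find $b$ by running this process backwards. (Backward constructions of FW trajectories also appear in [10].)

The accumulated atoms make $C$ large on their span, but leave it small in one direction. The last FW step places the residual near that direction, and the gradient oracle then zigzags forever.

**Corollary 3.** *Let $\lambda=1$ and use the gradient oracle. On the cube, the asymptotic linear rate can be as slow as $1-2^{-\Omega(n)}$. For $n^6\le\ln\frac1\varepsilon\le e^{cn}$, the worst-case number of steps needed to reach accuracy $\varepsilon$ is*

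$$\Omega\!\left(\frac{\ln^2(1/\varepsilon)}{n^2\ln n}\right)\quad\text{and}\quad O\!\left(n^2\ln^2(1/\varepsilon)\right).$$

*Proof.* For the first claim take the largest admissible $N$. For the lower bound take $N=\lfloor\ln\frac1\varepsilon/(14\ln n)\rfloor$. The second phase then starts with $h\ge\sqrt\varepsilon$, and each step decreases $\ln h$ by at most $80n^2/N$. The upper bound follows from Proposition 1. ∎

## 4 Growth at ordinary accuracy

Theorem 2 concerns extremely small errors, as it must for so well-conditioned a problem. On a thin polytope the same effects appear much earlier.

**Theorem 4.** *For every sufficiently small $\varepsilon>0$ there is a polytope of diameter at most 4, in dimension $n=O(\log\frac1\varepsilon)$, with a starting vertex from which $\mathrm{BCG}_1$ behaves as follows on $f(x)=\frac12\|x\|^2$.*

*(a) For every SiDO, the active set reaches size $\Omega(1/\varepsilon)$ while $h>\varepsilon$.*

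*(b) With the gradient oracle, $\Omega\big(1/(\varepsilon^2\log\frac1\varepsilon)\big)$ steps are needed to reach $h\le\varepsilon$.*

By Proposition 1, part (a) is tight, and part (b) is tight up to the logarithm. On the same instance plain FW needs $O(1/\varepsilon)$ steps [11], and BCG with reduction needs $O(\frac1\varepsilon\log\frac1\varepsilon)$.

**Remark 1.** Both constructions have $w^+>w^-$ throughout their first phase. With exact line search, away-step FW [14] and the blended pairwise method [15] therefore follow the same trajectories. The lower bounds on $|S|$ in Theorems 2 and 4 apply to them as well.

## 5 Bounding the active set

We now show that raising $\lambda$ controls the active set, whatever the objective, the accuracy and the SiDO.

**Theorem 5.** *Suppose that the vertices of $P$ are integer points of $[-B,B]^n$. Let $k\ge1$ be an integer and $d=\binom{n+k}{k}$. If $(2\lambda-1)^{2k}\ge6d$, then $\mathrm{BCG}_\lambda$ always satisfies*

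$$|S|\le d\,\log_2\!\big(6d\,(1+nB^2)^k\big).$$

The proof uses only property (1), so it covers any method that admits atoms by that rule. It combines the tensor powers used by Alon [2] and Barvinok [3] with a pseudo-determinant argument for integer vectors, as in Woodruff and Yasuda [16]. The averaging of matrices is of the kind used by Khachiyan [12].

**Corollary 6.** *Let $K(n,\lambda)$ be the largest active set that $\mathrm{BCG}_\lambda$ can reach on a 0/1 polytope in $\mathbb R^n$.*

*(a) If $2\lambda-1\ge\sqrt{6(n+1)}$, then $K(n,\lambda)=O(n\log n)$.*

*(b) There is a constant $c'>0$ such that, for large $n$ and $2\le\lambda\le c'\sqrt{n/\log n}$,*

$$\exp\big(\Omega(n/\lambda^2)\big)\le K(n,\lambda)\le\exp\big(O(n\log\lambda/\lambda^2)\big).$$

*Proof.* For (a) take $k=1$. For the upper bound in (b), put $\Lambda=2\lambda-1\ge3$ and $k=\lceil36n/\Lambda^2\rceil+1$. Then

$$(6d)^{1/k}\le\sqrt6\,e\,(1+n/k)\le\sqrt6\,e\cdot\tfrac5{36}\Lambda^2<\Lambda^2 .$$

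So Theorem 5 applies, with $d\le\Lambda^{2k}$ and $k=O(n/\lambda^2)$. The factor $O(k\log n)$ is absorbed into the exponent. The lower bound is Theorem 2(a), applied to a rescaled cube of dimension $4\lfloor n/4\rfloor$. ∎

Thus, with $\lambda=\Theta(\sqrt n)$, BCG takes $O(n^2F\log n)$ steps on 0/1 polytopes and needs no reduction. The bound $O(F)$ on FW steps is unaffected. Conversely, a polynomial bound on $|S|$ requires $\lambda=\Omega(\sqrt{n/\log n})$.

## 6 Conclusions and discussion

The Carathéodory assumption in the analysis of BCG cannot simply be dropped. Without it the active set can be exponential, and the worst-case number of steps is essentially squared. The assumption can be replaced by a change to one threshold, at the price of more simplex steps.

These are worst-case statements for exact line search, and they do not contradict the behaviour reported in [6, 13]. The slowdown in the number of steps is specific to the gradient oracle: the progress of a pairwise step [15] does not depend on $|S|$. The growth of the active set occurs for every SiDO.

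We leave two questions open. The first is whether the factor $\log\lambda$ in Corollary 6(b) is needed. The second is whether Theorem 4 extends to every constant $\lambda$.

## A Simplex steps

### A.1 Proof of Proposition 1

The inequality $h\le\min\{2\Phi,2\Phi^2/\mu\}$ holds whenever $\Phi\ge w/2$. This is the case initially, and also after a halve step, which requires $w\le w^++w^-<\Phi$. Other steps keep $\Phi$ and do not increase $h$, so the inequality always holds.

The first step is a FW step and gives $h\le LD^2/2$. Put

$$\Delta=\max\left\{\frac{h^2}{LD^2},\ \frac{h}{1+LD^2/\mu}\right\}.$$

Each later FW step decreases $h$ by at least $\min\{\Phi^2/(8LD^2),\Phi/4\}=\Omega(\Delta)$. Hence there are $O(F)$ FW steps.

For a simplex step we have $\langle g,Cg\rangle\ge(w^-)^2/2$ and $\|Cg\|^2\le kD^2\langle g,Cg\rangle$. If it removes no atom, it decreases $h$ by at least

$$\frac{\langle g,Cg\rangle^2}{2L\|Cg\|^2}\ge\frac{(w^-)^2}{4kLD^2}=\Omega\Big(\frac{\Delta}{\lambda^2k}\Big).$$

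There are $O(\lambda^2kF)$ such steps. Steps that remove an atom are no more numerous than FW steps. Finally, after a halve step $\Phi\le w^++w^-$, so the next step is not a halve step. ∎

### A.2 Slow steps stay slow

Let $f(x)=\frac12\|x-b\|^2$. Suppose that $g\neq0$ lies in a $C$-invariant subspace on which $C$ is positive definite. A step of the gradient oracle that does not reach the boundary maps $g$ to $g'=g-\vartheta Cg$, where $\vartheta=\langle g,Cg\rangle/\|Cg\|^2$. Hence

$$\|g'\|^2=(1-\chi(g))\|g\|^2,\qquad\text{where}\quad\chi(g)=\frac{\langle g,Cg\rangle^2}{\|g\|^2\|Cg\|^2}.$$

The following is a classical property of steepest descent, going back to Akaike [1].

**Lemma 7.** *If $\chi(g)<1$, then $\chi(g')\le\chi(g)$.*

*Proof.* Let $g''=g'-\vartheta'Cg'$ be the next vector of the same iteration. Since $g'\perp Cg$ and $C$ is symmetric, $\langle g'',g\rangle=\langle g',g\rangle=\|g'\|^2$. By Cauchy–Schwarz, $\|g''\|/\|g'\|\ge\|g'\|/\|g\|$. ∎

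## B The cube: proof of Theorem 2

Asymptotic notation refers to $n\to\infty$ and is uniform in $\lambda$ and $N$. Put $\ell=\lfloor n/(80\lambda)\rfloor$ and $m=n/4-\ell-2$. The range of $N$ forces $\lambda=o(\sqrt n)$, so we may assume $\ell\ge56$.

### B.1 The atoms

Let $\pi_t$ be the periodic sign sequence $(+,+,-,-)$, and let $\omega_t$ be the periodic sequence $(+,+,+,+,-,-,-,-)$. Given $\xi_1,\dots,\xi_N\in\{\pm1\}^m$, define

$$v_t=\big(\xi_t,\ (-1)^t\xi_t,\ \pi_t\mathbf 1_\ell,\ \pi_{t+1}\mathbf 1_\ell,\ \omega_t,\omega_{t+1},\omega_{t+2},\omega_{t+3}\big),\qquad s_t=(v_t,v_t).$$

There is one exception: the last four entries of $v_N$ are $\omega_{N+1},\dots,\omega_{N+4}$.

Let $V$ be the space of vectors $(v,v)$ such that $v$ is constant on each of the two blocks of length $\ell$. It contains every $s_t$ and is orthogonal to the vertex $u=(\mathbf 1_{n/2},-\mathbf 1_{n/2})$.

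**Lemma 8.** *The vectors $\xi_t$ can be chosen so that the following hold.*

*(i) $\langle s_t,s_{t+1}\rangle=4$ and $\langle s_t,s_{t+2}\rangle\le-2\ell$ for $t\le N-2$. Also $\langle s_{N-1},s_N\rangle=0$, and $|\langle s_i,s_j\rangle|\le7\ell$ for $i\ne j$.*

*(ii) The scatter matrix $C$ of $\{u,-u,s_1,\dots,s_N\}$ satisfies $Cu=2nu$. It preserves $V$, and its eigenvalues on $V$ lie in $[N/2,\ n(N+2)]$.*

*Proof.* Choose the $\xi_t$ independently and uniformly. By Hoeffding's inequality, $|\langle\xi_i,\xi_j\rangle|\le\ell/2$ holds for all $i\neq j$ except with probability at most $N^2e^{-\ell^2/(2n)}$. This is $o(1)$ if $c$ is small.

(i) In $\langle v_i,v_j\rangle$, the $\xi$-blocks contribute 0 if $j-i$ is odd, and at most $\ell$ in absolute value otherwise. The $\pi$-blocks contribute 0 at lag 1, $-2\ell$ at lag 2, and never more than $2\ell$ in absolute value. Two windows of $\omega$ have inner product $2$, $0$, $-2$ at lags $1$, $2$, $3$. Doubling gives (i).

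(ii) The statements about $u$, invariance and the upper bound follow directly from the definition of $C$. For $z\in V$,

$$\langle z,Cz\rangle=\sum_t\langle s_t,z\rangle^2-\frac{\langle\sum_ts_t,z\rangle^2}{N+2}.$$

Averaged over $\xi_t$ and one period of length 8, the vector $v_t$ has mean zero and a block-diagonal second moment. The cross terms between $\pi$ and $\omega$ vanish because $\pi_{t+4}=\pi_t$ and $\omega_{t+4}=-\omega_t$. The diagonal blocks are $I_{2m}$, two all-ones matrices of order $\ell$, and the Toeplitz matrix with first row $(1,\frac12,0,-\frac12)$. The last block has eigenvalues $1\pm1/\sqrt2$. Hence the averaged second moment of $s_t$ is at least $2-\sqrt2$ on $V$.

With probability $1-o(1)$, all entries of $\sum s_ts_t^\top$ and $\sum s_t$ are within $O(\sqrt{N\ln n})$ of $N$ times their averages, again by Hoeffding's inequality. Since $n\sqrt{N\ln n}=o(N)$, we get $\langle z,Cz\rangle\ge(2-\sqrt2-o(1))N\|z\|^2\ge\frac N2\|z\|^2$. ∎

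### B.2 The residuals

Put $\zeta=n^{-2}$. Choose $r\in V$ orthogonal to $s_{N-1}$ and $s_N$, with $\|r\|=\zeta\sqrt{n/N}$. We construct numbers $\gamma_t>0$ such that the vectors $R_t=r+\sum_{j\ge t}\gamma_js_j$ satisfy

$$\langle R_{t+1},s_t\rangle=0\qquad(1\le t\le N). \tag{2}$$

Set $\gamma_N=1$. Then (2) holds for $t=N$ and $t=N-1$. For $t=N-2,\dots,1$ set $\gamma_{t+1}=-\frac14\langle R_{t+2},s_t\rangle$, which gives (2) for this $t$. Finally set $\gamma_1=\ell\gamma_2$.

Write $\sigma_t=\|r\|_1+\sum_{j\ge t}\gamma_j$. We claim that

$$\tfrac\ell4\gamma_{t+1}\le\gamma_t\le2\ell\gamma_{t+1}\quad(t<N),\qquad\sigma_{t+1}\le\tfrac8\ell\gamma_t\quad(t\le N). \tag{3}$$

The second inequality holds for $t=N$. If $\sigma_{t+3}\le\frac8\ell\gamma_{t+2}$, then Lemma 8(i) gives

$$(2\ell-56)\gamma_{t+2}\le4\gamma_{t+1}\le(7\ell+56)\gamma_{t+2}.$$

This is the first inequality for index $t+1$. It implies $\sigma_{t+2}\le2\gamma_{t+2}\le\frac8\ell\gamma_{t+1}$, which continues the induction. The choice of $\gamma_1$ satisfies (3) as well.

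Put $\Gamma=\sigma_1$. By (3), $2^N\le\Gamma\le n^N$. Define

$$\tau=\Gamma^{-3},\qquad\theta=\zeta/\Gamma,\qquad b=\tau R_1+\theta u .$$

### B.3 The first phase

Start at $u$. The first step is a FW step towards $-u$, and it ends at $x_1=\theta u$.

We first compute the effect of exact line searches towards $s_1,\dots,s_N$, and then check that the algorithm takes these steps. Let $\eta_t$ be the step sizes. Write $x_t=y_t+\theta_tu$ with $y_t\in V$, so that $\theta_t=\theta\prod_{j<t}(1-\eta_j)$. Define $E_t\in V$ by

$$b-x_t=\tau(R_t+E_t)+(\theta-\theta_t)u .$$

Then $E_1=0$. We show by induction that

$$\|E_t\|=O(t\sqrt n/\Gamma),\qquad\eta_t=\tau\big(\gamma_t+O(t/\Gamma)\big). \tag{4}$$

Assume the bound on $E_t$ and the bounds on $\eta_j$ for $j<t$. Then $\tau(R_t+E_t)$ and $y_t$ have norm $O(\tau\Gamma\sqrt n)$, and $0\le\theta-\theta_t=O(\theta\tau\Gamma)$. Using (2),

$$\langle b-x_t,s_t-x_t\rangle=\tau\big(n\gamma_t+\langle E_t,s_t\rangle+O(n/\Gamma)\big),\qquad\|s_t-x_t\|^2=n\big(1+O(\Gamma^{-2})\big).$$

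Their quotient is $\eta_t=\tau\big(\gamma_t+\langle E_t,s_t\rangle/n+O(1/\Gamma)\big)$. Therefore $E_{t+1}$ is the projection of $E_t$ onto $s_t^\perp$, plus a vector of norm $O(\sqrt n/\Gamma)$. The constant in this last term is absolute, which proves (4). In particular $0<\eta_t<1$ and $\|x_t\|_\infty=o(1)$.

At $x_t$ we have $-g/\tau=R_t+G_t$ with $\|G_t\|_1=o(1)$. By (3), $\|R_t-\gamma_ts_t\|_\infty\le8\gamma_t/\ell$. Thus $-g$ has sign pattern $s_t$, and the min-oracle returns $s_t$. Moreover

$$w^+=(1+o(1))\,\tau n\gamma_t,\qquad w^-\le2\tau\big(7\ell\sigma_t+o(1)\big)\le18\,\tau\ell\gamma_t .$$

So $w^+>4\lambda w^-$, and $w^+$ decreases from each iterate to the next.

The invariant $\Phi\ge w^+/2$ holds initially and is preserved by these FW steps. It is also preserved by halve steps, which leave $\Phi\ge w^+$. It gives $w^-<\Phi/(2\lambda)$, so SiDO is never called. Since two halve steps are never consecutive, the algorithm reaches $x_{N+1}$ within $2N+2$ steps.

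At that point $S=\{u,-u,s_1,\dots,s_N\}$, and all weights are at least $\tau/2$. By (4), $\theta-\theta_{N+1}=(1+o(1))\theta\tau\Gamma$ and $\|E_{N+1}\|=o(\|r\|)$. The components of $g$ along $u$ and in $V$ therefore satisfy

$$\|g_u\|=(1+o(1))\,\tau\zeta\sqrt n,\qquad\|g_V\|=(1+o(1))\,\|g_u\|/\sqrt N. \tag{5}$$

In particular $h=\frac12\|g\|^2\ge n^{-7N}$. This proves (a).

### B.4 The second phase

By (5) and Lemma 8(ii),

$$\langle g,Cg\rangle\le(3+o(1))\,n\|g_u\|^2,\qquad\|Cg\|\ge(\tfrac12-o(1))\sqrt N\,\|g_u\|.$$

Thus $\chi(g)\le40n^2/N$. As long as $S$ is unchanged, $g$ stays in $V\oplus\mathbb Ru$, and Lemma 7 preserves this bound. It remains to show that $S$ does not change.

*No atom is added.* If $\|g_V\|^2\ge\frac12\|g\|^2$, then

$$\chi(g)\ge\Big(\frac{N/4}{n(N+2)}\Big)^2>\frac{40n^2}{N},$$

a contradiction. Hence $\|g\|<\sqrt2\|g_u\|$. Since $\|x\|_\infty=o(1)$,

$$w^+\le(1+o(1))\sqrt n\,\|g\|<2\sqrt n\,\|g_u\|=2|\langle g,u\rangle|\le w^- .$$

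By (1), no FW step is taken.

*No atom is removed.* Consider a point $x'$ on the current search ray with $f(x')\le f(x_{N+1})$. Its weights are obtained from those at $x_{N+1}$ by subtracting $\langle z,a-\bar a\rangle$ from each $\alpha_a$, for some $z\in V\oplus\mathbb Ru$ with $Cz=x_{N+1}-x'$. By (5), $\|Cz\|\le4\tau\zeta\sqrt n$. The squared norm of the change in weights is

$$\langle z,Cz\rangle\le\frac{\|Cz\|^2}{2n}\le8\tau^2\zeta^2<(\tau/2)^2 .$$

All weights at $x'$ are therefore positive. Neither step rule reaches the boundary, and (b) follows. ∎

## C Ordinary accuracy: proof of Theorem 4

Put $\delta=\sqrt{40\varepsilon}$, $\eta=\delta^2$, $N=\lfloor1/(20\eta)\rfloor$ and $m=2\lceil200\ln N\rceil$. Note that $(1-\eta)^N\ge0.95$. We work in $\mathbb R^m\times\mathbb R^2$ and mark the two components by subscripts 1 and 2. Asymptotic notation refers to $\delta\to0$.

### C.1 The polytope

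Split the coordinates of $\mathbb R^m$ into two halves. For $t=0,\dots,N$, let $q_t$ be an independent random sign vector on half number $t\bmod2$, scaled to unit length. Then multiply $q_0$ by $\sqrt2$. Vectors with indices of opposite parity are orthogonal. With probability $1-o(1)$:

- $|\langle q_i,q_j\rangle|\le\frac14$ for all $i\ne j$;
- all eigenvalues of $\sum_{t<N}(q_{t+1}-q_t)(q_{t+1}-q_t)^\top$ are $\Theta(N/m)$.

Both follow from Hoeffding's inequality. For the second, each term with $t\ge1$ has mean $\frac2mI$, and we apply the inequality entrywise to even and odd $t$ separately. Fix such vectors, put $\beta=\eta/\sqrt{1-\eta}$, and define

$$x_t=(1-\eta)^t(\beta q_t,\ \delta,\ 0)\quad(0\le t\le N),\qquad s_t=(1-\eta)^{t+1/2}(q_{t+1}-q_t,\ 0,\ 0)\quad(0\le t<N).$$

Direct calculation gives

$$x_{t+1}=(1-\eta)x_t+\eta s_t,\qquad\langle x_{t+1},s_t-x_{t+1}\rangle=0,\qquad\langle x_t,s_i\rangle=\delta^2(1-\eta)^{t+i}\langle q_t,q_{i+1}-q_i\rangle. \tag{6}$$

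So $x_{t+1}$ is the result of an exact line search from $x_t$ towards $s_t$.

Write $x_N=(p,y,0)$, and choose any $p'\in\mathbb R^m$ with $\|p'\|=\delta^3\sqrt m$. Let

$$s_N=\big(2p'-p,\ -\tfrac34y,\ y'\big),$$

where $y'=(\frac{\sqrt7}4+o(1))y$ is chosen to make $\|s_N\|=\|x_N\|$. Line search from $x_N$ towards $s_N$ ends at the midpoint $x_{N+1}=(p',y/8,y'/2)$.

Let $P=\mathrm{conv}\{x_0,s_0,\dots,s_N\}$. Its diameter is at most 4. The point $x_0$ uniquely maximizes coordinate $m+1$, so it is a vertex. We start there.

### C.2 The first phase

The gradient at $x_t$ is $x_t$ itself. For $0\le t\le N$, the following estimates hold up to additive errors $O(\delta^4)$, by (6) and the definition of $s_N$.

- If $t<N$, then $\langle x_t,s_t\rangle\le-0.9\delta^2$ and $\langle x_t,s_N\rangle\ge-0.75\delta^2$.
- $\langle x_N,s_N\rangle\le-0.67\delta^2$.
- Every $a\in\{x_0,s_0,\dots,s_{N-1}\}$ other than $s_t$ has $-\frac14\delta^2\le\langle x_t,a\rangle\le\delta^2$.

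Thus $s_t$ is the unique answer of the min-oracle at $x_t$, and in particular it is a vertex.

Initially $\Phi=w^+=3\delta^2+O(\delta^4)$ and $w^-=0$. For $1\le t\le N$ we have $\|x_t\|^2\ge0.9\delta^2$, so

$$w^-\le(1.25+o(1))\delta^2<\Phi/2<(1.57-o(1))\delta^2\le w^+ .$$

The first $N+1$ steps are therefore FW steps. After them all $N+2$ vertices are active. The weights of $x_0$ and $s_N$ are at least $0.47$, and the others are at least $0.47\delta^2$.

Summation by parts gives $\|\sum_{t<N}s_t\|=O(1+N\eta)=O(1)$. The mean of these atoms shows that $\min_Pf=O(\delta^4)$. On the other hand,

$$f(x_{N+1})=(\tfrac1{16}+o(1))\,y^2\ge0.056\,\delta^2. \tag{7}$$

Since $\varepsilon=0.025\,\delta^2$, this proves (a).

### C.3 The second phase

While all vertices are active, (1) excludes FW steps. The mean of the atoms has $\|\bar a_1\|=O(\delta^2)$ and $\|\bar a_2\|=O(\delta^3)$.

Only $x_0$ and $s_N$ have a non-zero second component. Their first components have norm $O(\delta^2)$. Their second components have norm $\Theta(\delta)$ and form an angle bounded away from $0$ and $\pi$. Hence the blocks of $C$ satisfy:

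- all eigenvalues of $C_{11}$ are $\Theta(1/(m\delta^2))$;
- both eigenvalues of $C_{22}$ are $\Theta(\delta^2)$;
- $\|C_{12}\|=O(\delta^3)$.

In particular, the smallest eigenvalue of $C$ is $\Omega(\delta^2)$.

For $g=x_{N+1}$ we obtain $\|g\|=\Theta(\delta)$, $\langle g,Cg\rangle=O(\delta^4)$ and $\|Cg\|=\Omega(\delta/\sqrt m)$. Thus $\chi(g)=O(m\delta^4)$. By Lemma 7 this bound persists until an atom is removed. The line search step then satisfies

$$\vartheta=\chi(g)\,\frac{\|g\|^2}{\langle g,Cg\rangle}=O(m\delta^2).$$

Let $T=\lfloor c_1/(m\delta^4)\rfloor$, where $c_1>0$ is a small constant. We claim that none of the first $T$ simplex steps removes an atom.

Suppose that none has so far, and consider a point $x'$ on the current search ray with $f(x')\le f(x)$. It corresponds to a step of at most $2\vartheta$. The total change in $\alpha_a$ since $x_{N+1}$ is $-\langle z,a-\bar a\rangle$, where $z$ is the sum of the gradients multiplied by their steps. Hence

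$$\|z\|=O(T\cdot m\delta^2\cdot\delta)=O(c_1/\delta).$$

Also $Cz=x_{N+1}-x'$ has norm $O(\delta)$. From $C_{11}z_1=(Cz)_1-C_{12}z_2$ we get $\|z_1\|=O(m\delta^3)$. Therefore

$$|\langle z,a-\bar a\rangle|\le O(m\delta^3)+\|a_2-\bar a_2\|\cdot O(c_1/\delta).$$

This is $O(c_1)+o(1)$ for $a\in\{x_0,s_N\}$, and $(O(c_1)+o(1))\delta^2$ for the other atoms. For small $c_1$ all weights at $x'$ are positive, which proves the claim.

These $T$ steps multiply $f$ by at least $(1-O(m\delta^4))^T\ge\frac12$, again for small $c_1$. By (7) we still have $h\ge0.028\,\delta^2-O(\delta^4)>\varepsilon$. Since $T=\Omega\big(1/(\varepsilon^2\log\frac1\varepsilon)\big)$, this proves (b). ∎

## D The upper bound: proof of Theorem 5

Let $S=\{v_1,\dots,v_m\}$ be the active set at some moment, ordered by the time of most recent insertion. When $v_j$ was last inserted, $v_1,\dots,v_{j-1}$ were all active.

Consider that step, for $j\ge2$. The values $\langle g,a\rangle$ of the active atoms span an interval of length $w^-$ containing $\langle g,x\rangle$. Let $\rho$ be its midpoint. By (1),

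$$\rho-\langle g,v_j\rangle\ge w^+-w^-/2>(2\lambda-1)\,w^-/2 .$$

The affine function $\ell_j(v)=(\rho-\langle g,v\rangle)/(\rho-\langle g,v_j\rangle)$ therefore satisfies $\ell_j(v_j)=1$ and $|\ell_j(v_i)|\le1/(2\lambda-1)$ for $i<j$.

Let $\phi_j=(1,v_j)^{\otimes k}$. These integer vectors lie in the $d$-dimensional space of symmetric tensors, and $\|\phi_j\|^2\le Q:=(1+nB^2)^k$. Let $\psi_j$ be the $k$-th tensor power of the coefficient vector of $\ell_j$. Then $\langle\psi_j,\phi_i\rangle=\ell_j(v_i)^k$, so

$$\langle\psi_j,\phi_j\rangle=1,\qquad\langle\psi_j,\phi_i\rangle^2\le\frac1{6d}\quad(i<j). \tag{8}$$

Define $M_0=0$ and $M_j=(1-\frac1d)M_{j-1}+\frac1d\phi_j\phi_j^\top$. Let $\Pi_j$ be the product of the non-zero eigenvalues of $M_j$, with $\Pi_0=1$. We use $(1-\frac1d)^{d-1}\ge\frac13$ and distinguish two cases.

- *$\phi_j$ is at distance $\delta_j>0$ from the span of its predecessors.* Then $M_{j-1}$ has rank at most $d-1$, and

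$$\frac{\Pi_j}{\Pi_{j-1}}=\Big(1-\frac1d\Big)^{\mathrm{rank}\,M_{j-1}}\frac{\delta_j^2}{d}\ge\frac{\delta_j^2}{3d}.$$

- *$\phi_j$ lies in that span.* The coefficients of the terms $\phi_i\phi_i^\top$ in $M_{j-1}$ sum to at most 1, so (8) gives $\langle\psi_j,M_{j-1}\psi_j\rangle\le1/(6d)$. By Cauchy–Schwarz, $\langle\phi_j,M_{j-1}^{+}\phi_j\rangle\ge6d$, where $M^+$ is the pseudo-inverse. The matrix determinant lemma gives

$$\frac{\Pi_j}{\Pi_{j-1}}\ge\Big(1-\frac1d\Big)^{d}\Big(1+\frac{6d}{d-1}\Big)\ge2 .$$

The first case occurs $r\le d$ times. The product of the corresponding $\delta_j^2$ is the Gram determinant of $r$ linearly independent integer vectors, and so is at least 1. Every eigenvalue of $M_m$ is at most $Q$. Consequently

$$2^{m-r}(3d)^{-r}\le\Pi_m\le Q^r ,$$

which gives $m\le r\log_2(6dQ)\le d\log_2(6dQ)$. ∎

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1–16, 1959.

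[2] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

[3] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014(16):4341–4356, 2014.

[4] A. Beck and S. Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming*, 164:1–27, 2017.

[5] M. Besançon, S. Pokutta, and E. Wirth. The pivoting framework: Frank-Wolfe algorithms with active set size control. In *AISTATS*, 2025.

[6] G. Braun, S. Pokutta, D. Tu, and S. Wright. Blended conditional gradients: the unconditioning of conditional gradients. In *ICML*, 2019.

[7] J. A. De Loera, J. Haddock, and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM Journal on Computing*, 49(1):138–169, 2020.

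[8] D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.

[9] D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In *NIPS*, 2016.

[10] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, and S. Pokutta. Lower bounds for Frank-Wolfe on strongly convex sets. arXiv:2602.04378, 2026.

[11] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[12] L. G. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21(2):307–320, 1996.

[13] V. Kolmogorov. Practical Frank-Wolfe algorithms. Preprint, 2020.

[14] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *NIPS*, 2015.

[15] K. Tsuji, K. Tanaka, and S. Pokutta. Pairwise conditional gradients without swap steps and sparser kernel herding. In *ICML*, 2022.

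[16] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.
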